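# A Sharp Approximation Threshold for Collective Minimum Monotone Satisfying Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

The Collective Minimum Monotone Satisfying Assignment problem (CMMSA) asks for a light assignment that satisfies many members of a given list of monotone functions. For formulas with ℓ leaves, Hirahara and Nanashima (ECCC 2026) proved NP-hardness at approximation factor $\ell^{1-o(1)}$ and membership in coAM at factor $O(\ell)$. The hardness result underlies their characterization of Pessiland.

We show that the threshold is $\Theta(\ell/\log\ell)$, and that above it the problem is in P. Below, ℓ is a large constant. The promised assignment violates at most a sufficiently small fraction ε of the list, and the approximating assignment must satisfy a fixed fraction $\gamma\in(0,1)$.

- For formulas with ℓ leaves, a factor $\Omega_\gamma(\ell/\log\ell)$ is NP-hard, even with $\varepsilon=0$.
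- For arbitrary monotone functions of ℓ variables and every fixed $\delta>0$, the factor $(1+\delta)\ell/(e\ln\ell)$ is achievable in polynomial time. For this class and $\varepsilon>0$, the constant $1/e$ is optimal as $\gamma\to1$, unless P = NP.
- For OR–AND–OR formulas, the type produced by the earlier compilation, the threshold is $\ell/(\log\ell)^{2\pm o(1)}$.

These results answer two questions of Hirahara and Nanashima, on the realizable case and on algorithms for juntas. They also show that the CMMSA hardness assumption from which that work derives one-way functions is false.

## 1 Introduction

Pessiland is the hypothetical world in which NP is hard on average but one-way functions do not exist. Hirahara and Nanashima [HN26] characterized it by a gap between two approximation factors, $\ell^{1-o(1)}$ and $O(\ell)$, for a learning problem called GapLearn. The first factor comes from their main technical theorem, on the NP-hardness of CMMSA. That theorem improves the factor $\ell^{\Omega(1)}$ of Hirahara [Hir22].

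They also proved that CMMSA with factor $O(\ell)$ lies in coAM, and that its errorless average-case hardness at that factor would yield one-way functions. This suggests a picture like that of lattice problems, with an NP-hard range followed by an intermediate range useful for cryptography. For general monotone functions of ℓ variables their algorithm has factor $2^\ell$, and they asked for factor $2^{0.6\ell}$, even in average polynomial time.

We determine how far their hardness theorem can be improved. Up to a constant factor, there is no intermediate range.

**Main Theorem (informal).** *Fix the fraction $\gamma\in(0,1)$ of formulas to be satisfied. For formulas with ℓ leaves, where ℓ is a large constant, the following hold.*

- *CMMSA is NP-hard at factor $c_\gamma\,\ell/\log\ell$, even if the promised assignment satisfies every formula.*
- *CMMSA is in P at factor $\ell/\log\ell$, if the promised assignment satisfies nearly every formula.*

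### 1.1 The Threshold for Formulas

**Definition 1.1** (GapCMMSA [Hir22; HN26]). Let $\mathfrak C$ be a class of monotone functions. An instance consists of a list Φ of functions from $\mathfrak C$ (repetitions allowed), weights $w_1,\dots,w_n$ with sum 1, and a number $s$. For $\alpha\in\{0,1\}^n$, let $w(\alpha)=\sum_iw_i\alpha_i$, and let $\mathrm{sat}(\alpha)$ be the fraction of Φ that α satisfies. The problem $\mathrm{Gap}^{\varepsilon,\gamma}_\sigma\mathfrak C$-CMMSA has the following promise.

- **Yes:** some α with $w(\alpha)\le s$ has $\mathrm{sat}(\alpha)\ge1-\varepsilon$.
- **No:** every α with $w(\alpha)\le\sigma s$ has $\mathrm{sat}(\alpha)<\gamma$.

As in [HN26], the weights and $s$ are at least inverse polynomial, and each function involves $O(\log n)$ variables. We write $\mathsf F[\ell]$ for monotone formulas with at most ℓ leaves, and $\mathsf{Junta}[\ell]\supseteq\mathsf F[\ell]$ for monotone functions of at most ℓ variables.

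**Theorem 1.2.** *There is $c>0$ such that, for every sufficiently large constant ℓ and every $\gamma\in[1/\ell,1/2]$, the problem $\mathrm{Gap}^{0,\gamma}_\sigma\mathsf F[\ell]$-CMMSA is NP-hard under deterministic many-one reductions for*
$$\sigma=\frac{c\,\ell}{\log\ell\cdot\log(1/\gamma)}.$$

Hardness for $\gamma=1/2$ implies hardness for every larger γ. The matching algorithm does not use the formula structure.

**Theorem 1.3.** *Let $\delta\in(0,1)$, and let ℓ be sufficiently large in terms of δ. Then $\mathrm{Gap}^{\varepsilon,\gamma}_\sigma\mathsf{Junta}[\ell]$-CMMSA is in P whenever*
$$\varepsilon\le\delta^3/200,\qquad\gamma\le1-\delta,\qquad\sigma\ge(1+\delta)\frac{\ell}{e\ln\ell}.$$

This answers Open Question 1.11 of [HN26] for all large ℓ, with a worst-case algorithm. It also replaces coAM by P in their Theorem 1.9.

The next corollary answers their question of whether their hardness theorems hold in the realizable case $\varepsilon=0$.

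**Corollary 1.4.** *For every $\sigma(\ell)=o(\ell/\log\ell)$ there is $\gamma(\ell)=o(1)$ such that, for every sufficiently large constant ℓ, the problem $\mathrm{Gap}^{0,\gamma}_\sigma\mathsf F[\ell]$-CMMSA is NP-hard. Under randomized reductions, so is the problem $\mathrm{Gap}^{0,\gamma}_\sigma\mathrm{Learn}[\ell]$ of [HN26, Definition 1.2].*

### 1.2 Juntas and Depth-Three Formulas

For juntas, the leading constant in Theorem 1.3 is best possible as γ tends to 1.

**Theorem 1.5.** *For all constants $\varepsilon>0$ and $0<\delta<\gamma<1$, and every sufficiently large constant ℓ, the problem $\mathrm{Gap}^{\varepsilon,\gamma}_\sigma\mathsf{Junta}[\ell]$-CMMSA is NP-hard for $\sigma=(\gamma-\delta)\,\ell/(e\ln\ell)$.*

If every constraint must be satisfied, the junta problem is vertex cover in hypergraphs with edges of size at most ℓ. The optimal factor for that problem is ℓ [Hoc82; KM26]. So tolerating a small fraction of violations gains a factor of asymptotically $e\ln\ell$.

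The compilation in [HN26] produces OR–AND–OR formulas, which are then conjoined only to reduce γ. Let $\Sigma_3[\ell]$ be the class of OR–AND–OR formulas with at most ℓ leaves. This class has a lower threshold, so no choice of PCP lets that compilation reach Theorem 1.2, unless NP ⊆ BPP.

**Theorem 1.6.** *There is $c>0$ such that the following hold for every constant $\gamma\in(0,1)$ and every sufficiently large constant ℓ.*

1. *$\mathrm{Gap}^{0,\gamma}_\sigma\Sigma_3[\ell]$-CMMSA is NP-hard for $\sigma=c\gamma\,\ell/(\log\ell)^2$.*
2. *$\mathrm{Gap}^{\varepsilon,\gamma}_\sigma\Sigma_3[\ell]$-CMMSA is in P for $\varepsilon\le(1-\gamma)/20$ and $\sigma\ge\ell(\log\log\ell)^6/(\log\ell)^2$.*

### 1.3 Perspective: Can CMMSA Rule Out Pessiland?

Let $\mathfrak C[q]$ be the class of monotone functions that have a secret sharing scheme of total share size $q$. Theorem 1.10 of [HN26] derives average-case hardness of NP, and one-way functions, from the hardness of $\mathfrak C[q]$-CMMSA at factor $Cq$ for a constant $C$. Its hypotheses never hold.

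**Corollary 1.7.** *For every constant $\gamma<1$, every $\varepsilon(q)=o(1)$, and all sufficiently large $q$, the problem $\mathrm{Gap}^{\varepsilon,\gamma}_\sigma\mathfrak C[q]$-CMMSA is in P for $\sigma\ge q/\ln q$.*

The characterization of Pessiland is unaffected, because our algorithms do not apply to GapLearn. However, the reduction to GapLearn turns share size $q$ into the parameter $\ell=q+O(\log q)$, and it does not increase the approximation factor. Unless NP ⊆ BPP, this route therefore stops a logarithmic factor short of $\Theta(\ell)$, whichever secret sharing scheme is used. Theorem 1.2 reaches that limit.

**Related work.** We follow Revision 1 of [HN26]. The first version of that report stated the characterization with factor $\ell/\mathrm{polylog}(\ell)$. Kumar, Manokaran, Tulsiani, and Vishnoi [KMTV11] showed, under the Unique Games Conjecture, that linear programming is optimal for monotone problems in which every constraint must hold. Ghoshal and Lee [GL22] studied biased CSPs, where the weight budget is fixed and the satisfied fraction is approximated, under the Small Set Expansion Hypothesis. Our results assume neither conjecture.

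## 2 Technical Overview

### 2.1 Why a Logarithm Is Lost

Consider an OR of $R$ disjoint ANDs of $m$ variables each, so that $\ell=Rm$. An honest assignment selects a $1/R$ fraction of the variables. A random assignment of density $d$ succeeds once $Rd^m\gg1$. The ratio of the two densities is
$$dR\approx d\ln(1/d)\cdot\frac{\ell}{\ln\ell}\le\frac{\ell}{e\ln\ell}.$$
We show that this example is the worst case for randomized rounding [RT87] of the natural linear program.

### 2.2 Why a Flat Formula Loses a Second Logarithm

Our reductions use the biased long code [DS05]. Variables are subsets of a label set, and an honest assignment selects the subsets that contain one fixed label. The obvious test partitions the labels into $R$ cells. It asks for a cell for which $m\approx\log R$ random supersets are all selected.

These supersets are correlated through their common cell. To make them behave independently, they must be about $m$ times larger than the cell. This multiplies the honest weight by $m$. Theorem 1.6 shows that the loss is essentially unavoidable in depth three, because a semidefinite program can exploit the correlation.

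### 2.3 Removing the Second Logarithm

We decorrelate by splitting cells instead of enlarging them. To test a cell, partition it at random into three parts in two independent ways. Require that some part of each partition passes the test recursively. The shape resembles Valiant's amplification formula [Val84].

Each level multiplies the number of leaves by 6 and divides the honest weight by 3. The ratio of size to approximation factor therefore doubles.

A part has squared correlation at most $1/3$ with its parent. This is exactly what $(2,4)$-hypercontractivity needs, so for assignments with no influential label, each level squares the error up to a constant factor. After $h$ levels we have paid $2^h$ for error $2^{-\Omega(2^h)}$. A union bound over the $R$ cells then needs only $2^h=O(\log R)$.

Decoding by influences follows [KKMO07]. The combination of invariance and hypercontractivity was used for large-alphabet CSPs in [MNT16]. As in [BK19], accepting a factor of two lets us start from the 2-to-1 Games Theorem instead of unique games.

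**Organization of this paper.** Section 3 states the results we use. Section 4 proves hardness for formulas, and Section 5 for juntas. Section 6 gives the algorithms. Section 7 lists open problems.

## 3 Preliminaries

We write log for the base-2 logarithm and identify sets with their indicator vectors. Under $\mu_p$, each element of the ground set is included independently with probability $p$.

### 3.1 Fourier Analysis

Let Γ be a finite set and $f\colon2^\Gamma\to[0,1]$. Let $\hat f(J)$ denote the coefficients of $f$ in the orthonormal product basis for $\mu_p$. For $a\in\Gamma$, define
$$\mathrm{Inf}_a(f)=\sum_{J\ni a}\hat f(J)^2,\qquad I_a(f)=\sum_{J\ni a}3^{-|J|}\hat f(J)^2.$$
The quantity $I_a$ is convex in $f$, and $\sum_aI_a(f)\le1$. The influence $\mathrm{Inf}_a(f)$ is the expected variance of $f$ in coordinate $a$. Hence composing $f$ with an $L$-Lipschitz map multiplies it by at most $L^2$.

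In the next two statements, $G$ is a vector of independent standard Gaussians.

**Theorem 3.1** (Invariance [MOO10]; see [O'D14, Chapter 11]). *For all $D,B,\xi>0$ and every bounded Lipschitz $\psi\colon\mathbb R\to\mathbb R$, there is $\tau>0$ with the following property. Let $Q(x)=\sum_{|J|\le D}c_J\prod_{a\in J}x_a$ satisfy $\sum_Jc_J^2\le1$, and $\sum_{J\ni a}c_J^2\le\tau$ for all $a$. Let $Z$ have independent coordinates with mean 0, variance 1, and absolute value at most $B$. Then $|\mathbb E\psi(Q(Z))-\mathbb E\psi(Q(G))|\le\xi$.*

**Theorem 3.2** (Gaussian hypercontractivity; see [O'D14, Chapter 11]). *If $T\ge1$ is an integer and $\rho^2\le1/(2T-1)$, then*
$$\mathbb E\Big(\sum_J\rho^{|J|}c_J\prod_{a\in J}G_a\Big)^{2T}\le\Big(\sum_Jc_J^2\Big)^T.$$

### 3.2 PCP Theorems

A *2-to-1 game* consists of a bipartite graph $(V,U,E)$, label sets Σ for $V$ and Γ for $U$, and an exactly 2-to-1 map $\pi_e\colon\Sigma\to\Gamma$ for each edge. The edge $e=(v,u)$ is satisfied if $\pi_e$ sends the label of $v$ to the label of $u$.

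**Theorem 3.3** ([DKKMS18; KMS23], in the form of [KM26, Theorem 2.1]). *For every $\eta>0$, the following cases are NP-hard to distinguish for biregular 2-to-1 games of constant degree and alphabet size.*

- ***Yes:*** *there is a set $V'\subseteq V$ with $|V'|\ge(1-\eta)|V|$, and a labeling that satisfies every edge incident to $V'$.*
- ***No:*** *every labeling satisfies at most an η fraction of the edges.*

**Theorem 3.4** ([MZ26, Theorem 1.4]). *For all $q\ge2$ and $\xi,\varepsilon>0$, and every sufficiently large $R$, it is NP-hard to distinguish $q$-ary CSPs over $[R]$ of value at least $1-\varepsilon$ from those of value at most $R^{-(1-\xi)(q-1)}$.*

## 4 NP-Hardness for Formulas

In this section we prove Theorem 1.2, Corollary 1.4, and Item 1 of Theorem 1.6. They follow from two constructions of the following object.

**Definition 4.1.** A *$(p,\zeta)$-test* is a monotone formula together with, for every finite set Γ, a distribution with rational probabilities on labelings of its leaves by subsets of Γ. It must have two properties.

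- **Completeness.** For every $a\in\Gamma$ and every labeling in the support, the formula is satisfied when the leaves whose sets contain $a$ are true.
- **Soundness.** There is $\tau>0$, independent of Γ, for which the following holds. Let $f\colon2^\Gamma\to[0,1]$ satisfy $\mathbb E f\le2^{-12}$ and $\max_aI_a(f)\le\tau$ under $\mu_p$. Sample the labeling. Then set the leaves independently, so that a leaf labeled $A$ is true with probability at most $2f(A)$. The formula is satisfied with probability at most ζ.

**Proposition 4.2.** *For every sufficiently large ℓ there are $(p,1/\ell)$-tests with rational $p$ and at most $\ell/2$ leaves, of each of the following kinds:*

1. *a test with $1/p\ge\ell/(32\log\ell)$;*
2. *a test that is an OR of ANDs, with $1/p=\Omega(\ell/(\log\ell)^2)$.*

We first give the reduction. The proposition is proved in Section 4.3.

### 4.1 From Tests to CMMSA

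**Lemma 4.3.** *Suppose there is a $(p,\zeta)$-test with $k$ leaves and rational $p$, and let $2\zeta<\gamma<1$. Then $\mathrm{Gap}^{0,\gamma}_\sigma\mathsf F[2k]$-CMMSA is NP-hard for $\sigma=2^{-15}\gamma/p$. Each output formula is the test with every leaf replaced by an OR of two variables.*

*Proof.* Let τ be the soundness parameter of the test. Apply Theorem 3.3 with $\eta=\min\{p,\gamma\tau^2/16\}$. For each edge $e$ and each $a\in\Gamma$, write $\pi_e^{-1}(a)=\{\iota_{e,1}(a),\iota_{e,2}(a)\}$.

Introduce a variable $z_{v,B}$ of weight $\mu_p(B)/|V|$ for every $v\in V$ and $B\subseteq\Sigma$. Set $s=2p$.

To sample a formula, choose $u\in U$ uniformly and sample a labeling of the test by subsets of Γ. Then treat each leaf independently as follows, where $A$ is its set.

1. Choose a uniform edge $e=(v,u)$ at $u$.
2. For $i=1,2$, let $B_i$ be the union of $\iota_{e,i}(A)$ and a $\mu_p$-random subset of $\Sigma\setminus\iota_{e,i}(\Gamma)$.
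3. Replace the leaf by $z_{v,B_1}\vee z_{v,B_2}$.

Apart from the choice of $u$, this is a fixed finite experiment with rational probabilities. So the distribution can be written deterministically as a list of polynomial length.

**Completeness.** Set $z_{v,B}=1$ if $v\notin V'$ or if $B$ contains the label of $v$. The weight is at most $\eta+p\le s$.

Suppose the set $A$ of a leaf contains the label of $u$. If $v\notin V'$, both new variables are true. Otherwise the label of $v$ is a preimage of the label of $u$, so it lies in $B_1$ or $B_2$. By completeness of the test, every formula is satisfied.

**Soundness.** Fix an assignment of weight at most $\sigma s=2^{-14}\gamma$, and let $g_v(B)$ be the value of $z_{v,B}$. Define
$$f_u(A)=\mathbb E_{e=(v,u),\,i,\,B_i}\big[g_v(B_i)\big].$$
Given $u$ and the labeling of the test, the leaves are independent. A leaf labeled $A$ is true with probability at most $2f_u(A)$.

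If $A\sim\mu_p$, then $B_i\sim\mu_p$. By biregularity, $\mathbb E_u\mathbb Ef_u$ is the weight of the assignment. So $\mathbb Ef_u>2^{-12}$ for at most a $\gamma/4$ fraction of the vertices $u$.

Call $u$ *influential* if $I_a(f_u)>\tau$ for some $a$, and label it with such an $a$. For fixed $e$ and $i$, the function $A\mapsto\mathbb Eg_v(B_i)$ has Fourier coefficients $\hat g_v(\iota_{e,i}(J))$. Convexity gives
$$\tau<I_a(f_u)\le\mathbb E_{e,i}\big[I_{\iota_{e,i}(a)}(g_v)\big].$$
Let $L_v=\{b:I_b(g_v)\ge\tau/2\}$, which has size at most $2/\tau$. By the display, for at least a $\tau/2$ fraction of the edges $e=(v,u)$, the set $L_v$ contains a preimage of $a$.

Label each $v$ by a uniform element of $L_v$, or arbitrarily if $L_v$ is empty. In expectation this satisfies at least a $\tau^2/4$ fraction of the edges at every influential vertex. In the No case, the fraction of influential vertices is therefore at most $4\eta/\tau^2\le\gamma/4$.

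For every other $u$, soundness of the test applies. The satisfied fraction is at most $\gamma/4+\gamma/4+\zeta<\gamma$. ∎

*Proof of Theorem 1.2.* Put $r=\lceil\log(1/\gamma)\rceil$ and $\ell'=\lfloor\ell/r\rfloor$. Apply Lemma 4.3 with threshold $1/2$ to the first test of Proposition 4.2 for $\ell'$. The factor is $\Omega(\ell'/\log\ell')$.

Replace the list by the list of all conjunctions of $r$-tuples of its members. These have at most ℓ leaves. The value of sat is raised to the power $r$, so it stays 1 in the Yes case and falls below $2^{-r}\le\gamma$ in the No case. ∎

*Proof of Theorem 1.6, Item 1.* Apply Lemma 4.3 to the second test of Proposition 4.2. ∎

*Proof of Corollary 1.4.* Let γ tend to 0 slowly enough in Theorem 1.2. For the second statement, [HN26, Theorem 3.5 and Lemma 5.1] give a randomized reduction from $\mathrm{Gap}^{\varepsilon,\gamma}_\sigma\mathsf F[\ell]$-CMMSA to $\mathrm{Gap}^{\varepsilon,5\gamma}_{0.49\sigma}\mathrm{Learn}[\ell+O(\log\ell)]$. It is valid for $\varepsilon=0$, and its losses are absorbed by letting γ decrease more slowly. ∎

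### 4.2 Hypercontractivity without Influential Labels

Let $(X,Y)$ be a pair of nonconstant random bits with correlation ρ. Take independent copies indexed by Γ, and write $\mathbf X,\mathbf Y$ for the resulting vectors. Define
$$(Sf)(x)=\mathbb E[f(\mathbf Y)\mid\mathbf X=x].$$
Because $X$ takes two values, the conditional expectation of the normalized $Y$ is ρ times the normalized $X$. Thus, in the respective biased bases,
$$\widehat{Sf}(J)=\rho^{|J|}\hat f(J).\tag{1}$$
If $\rho^2\le1/3$, it follows that
$$\mathrm{Inf}_a(Sf)\le I_a(f)\le\mathrm{Inf}_a(f).\tag{2}$$

We use only pairs in which one bit is always at most the other. If their means are $q<q'$, then
$$\rho^2=\frac{q(1-q')}{q'(1-q)}\le\frac q{q'}.\tag{3}$$

**Lemma 4.4.** *Fix $(X,Y)$ and an integer $T\ge2$ with $\rho^2\le1/(2T-1)$. For every $\xi>0$ there is $\tau>0$, independent of Γ, such that every $f\colon2^\Gamma\to[0,1]$ with $\max_a\mathrm{Inf}_a(Sf)\le\tau$ satisfies*
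$$\mathbb E(Sf)^{2T}\le(\mathbb Ef^2)^T+\xi.$$

*Proof.* Let $\psi(t)=\min\{1,|t|\}^{2T}$, which is $2T$-Lipschitz. Choose $D$ with $2T\cdot3^{-D/2}\le\xi/2$. Let $Q$ be the multilinear polynomial with coefficients $\rho^{|J|}\hat f(J)$ for $|J|\le D$, and let $Z$ be the normalized vector $\mathbf X$.

By (1), $\|Sf-Q(Z)\|_2\le3^{-D/2}$. Since $Sf$ takes values in $[0,1]$, Theorem 3.1 gives, for small enough τ,
$$\mathbb E(Sf)^{2T}\le\mathbb E\psi(Q(Z))+\xi/2\le\mathbb E\psi(Q(G))+\xi\le\mathbb EQ(G)^{2T}+\xi.$$
Now apply Theorem 3.2. ∎

### 4.3 Construction of the Tests

A *random partition* of a set into $k$ parts sends each element independently to a uniformly chosen part. Parts may be empty.

*Proof of Proposition 4.2, Item 1.* Let $h$ be the least integer with $2^h\ge4\log\ell$, and put
$$R=\Big\lfloor\frac{\ell}{2\cdot6^h}\Big\rfloor,\qquad p=\frac1{R\,3^h}.$$
Since $6^h$ is polylogarithmic in ℓ, for large ℓ we have $R\ge2$ and
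$$1/p\ge\frac{\ell}{4\cdot2^h}\ge\frac{\ell}{32\log\ell}.$$

For $A\subseteq\Gamma$, let $F_0(A)$ be a leaf labeled $A$. For $j\ge1$, take two independent random partitions $(A_1,A_2,A_3)$ and $(A'_1,A'_2,A'_3)$ of $A$, and set
$$F_j(A)=\Big(\bigvee_{k=1}^3F_{j-1}(A_k)\Big)\wedge\Big(\bigvee_{k=1}^3F_{j-1}(A'_k)\Big).$$
Each recursive call uses fresh randomness. The test is the OR of $F_h(A)$ over the parts $A$ of a random partition of Γ into $R$ parts. It has $R\,6^h\le\ell/2$ leaves.

**Completeness.** If $a\in A$, then every partition of $A$ has a part containing $a$. By induction, $F_j(A)$ is true. One of the $R$ top-level parts contains $a$.

**Soundness.** Let $(Sg)(A)=\mathbb Eg(A')$, where $A'$ keeps each element of $A$ independently with probability $1/3$. Define
$$f_0=f,\qquad f_j=\min\{1,\,6\,Sf_{j-1}\}^2.$$
We claim that $\Pr[F_j(A)=1]\le f_j(A)$ for $j\ge1$. Indeed, $\Pr[F_{j-1}(A')=1]\le2f_{j-1}(A')$, by assumption when $j=1$ and by induction otherwise. Each of the two ORs in $F_j(A)$ is therefore true with probability at most $6\,Sf_{j-1}(A)$. Given $A$, the two ORs are independent, which proves the claim.

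View $f_j$ under the measure $\mu_{3^jp}$, and let $N_j=\mathbb Ef_j^2$. By (3), the operator $S$ has $\rho^2\le1/3$ at every level. The map $t\mapsto\min\{1,6t\}^2$ is 12-Lipschitz on $[0,1]$. So (2) and induction give
$$\mathrm{Inf}_a(Sf_{j-1})\le144^{\,j-1}I_a(f)\le144^h\tau\qquad(1\le j\le h).$$
For any $\xi>0$ we can therefore choose τ, depending only on ℓ and ξ, so that Lemma 4.4 applies with $T=2$ at all $h$ levels. It yields
$$N_j\le6^4\,\mathbb E(Sf_{j-1})^4\le6^4\,(N_{j-1}^2+\xi).$$
Writing $M_j=6^4N_j$, we obtain
$$M_0\le6^4\cdot2^{-12}<\tfrac12,\qquad M_j\le M_{j-1}^2+6^8\xi.$$
With $\xi=0$ this recursion gives $M_h\le2^{-2^h}\le\ell^{-4}$. By continuity, some $\xi=\xi(\ell)>0$ gives $N_h\le M_h\le4\ell^{-4}$.

Each top-level part has distribution $\mu_{1/R}=\mu_{3^hp}$. The test is therefore satisfied with probability at most
$$R\,\mathbb Ef_h\le R\sqrt{N_h}\le2R/\ell^2\le1/\ell.\qquad∎$$

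*Proof of Proposition 4.2, Item 2.* Put $T=\lceil\log\ell\rceil$, $R=\lfloor\ell/(2T)\rfloor$, and $p=2T/R$. Take a random partition of Γ into $R$ parts. For each part $A$, form an AND of $T$ leaves labeled by independent random supersets of $A$. Each superset includes every element outside $A$ independently with probability $(p-1/R)/(1-1/R)$, so its marginal distribution is $\mu_p$. The test is the OR of these ANDs. Completeness is immediate.

Let $S$ average over a random superset. By (3), $\rho^2\le1/(2T)$. Choose τ by Lemma 4.4 with $\xi=2^{-12T}$; the lemma applies by (2). The test is satisfied with probability at most
$$R\,\mathbb E(2Sf)^T\le R\,2^T\big(\mathbb E(Sf)^{2T}\big)^{1/2}\le\sqrt2\,R\,2^{-5T}\le1/\ell.\qquad∎$$

## 5 The Leading Constant for Juntas

A junta can use a variable many times at no cost. This lets us hash the labels of a CSP and accept whenever the selected hash values are consistent with a satisfying tuple.

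*Proof of Theorem 1.5.* Let $\beta\in(0,1/10)$ be small in terms of δ. Put
$$q=\lceil3/\beta^2\rceil,\qquad R=\lceil\ell^{1+\beta}\rceil,\qquad t=\Big\lceil\frac{(1+5\beta)\ln\ell}q\Big\rceil,\qquad K=\Big\lfloor\frac\ell{qt}\Big\rfloor.$$
Apply Theorem 3.4 with $\xi=\beta/q$. For large ℓ, the value in the No case is at most
$$R^{-q+1+\beta}\le R^{-q}\ell^{1+3\beta}.\tag{4}$$
For a constraint $C$ on $(u_1,\dots,u_q)$, let $A_C\subseteq[R]^q$ be the set of satisfying tuples that are consistent on repeated variables. Let $\lambda(u)$ be the probability that a random coordinate of a random constraint is $u$. Discard variables with $\lambda(u)=0$.

**The reduction.** Introduce a variable $z_{u,h,k}$ of weight $\lambda(u)/K^{R+1}$ for each $u$, each function $h\colon[R]\to[K]$, and each $k\in[K]$. Set $s=1/K$. For every constraint $C$ and every choice of $qt$ functions $h_{ij}$, include
$$\bigvee_{a\in A_C}\ \bigwedge_{i=1}^q\ \bigwedge_{j=1}^tz_{u_i,\,h_{ij},\,h_{ij}(a_i)}.$$
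This function depends on at most $qtK\le\ell$ variables.

**Completeness.** Given a labeling, select $z_{u,h,k}$ when $h$ sends the label of $u$ to $k$. This has weight $1/K$ and satisfies every function that comes from a satisfied constraint.

**Soundness.** Fix an assignment of weight at most $\sigma/K$. Let $g_u(h,k)$ be the value of $z_{u,h,k}$, and let $d_u=\mathbb E_{h,k}\,g_u(h,k)$. Call a label $a$ *popular* for $u$ if $\mathbb E_h\,g_u(h,h(a))>d_u+\beta$.

The functions $\chi_a(h,k)=\mathbf 1[h(a)=k]-1/K$ are orthogonal and have squared norm at most $1/K$. A popular label has $\langle g_u,\chi_a\rangle>\beta/K$. By Bessel's inequality, $u$ has at most $K/\beta^2\le\ell$ popular labels.

We use (4) twice. First, a uniformly random labeling satisfies $C$ with probability at least $|A_C|R^{-q}$. Hence
$$\mathbb E_C|A_C|\le\ell^{1+3\beta}.\tag{5}$$

Second, call $C$ *exceptional* if some tuple in $A_C$ has at least $\beta q$ popular coordinates. Label each $u$ independently, with probability $1/2$ by a uniform label and otherwise by a uniform popular label (any label if none is popular). Every label has probability at least $1/(2R)$, and every popular label at least $\ell^\beta/(2R)$. An exceptional constraint is satisfied with probability at least $(2R)^{-q}\ell^{\beta^2q}\ge(2R)^{-q}\ell^3$. By (4), the fraction of exceptional constraints is at most $2^q\ell^{3\beta-2}=o(1)$.

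Put $\theta=(1-\beta)/e-\beta$, and call $C$ *dense* if $\frac1q\sum_id_{u_i}>\theta$. The mean of this average over $C$ is the weight of the assignment. By Markov's inequality, the fraction of dense constraints is at most
$$\frac\sigma{K\theta}\le(\gamma-\delta)\,\frac{1+5\beta+o(1)}{1-\beta-e\beta}\le\gamma-\frac\delta2$$
for small β and large ℓ.

Finally, let $C$ be neither dense nor exceptional, and fix $a\in A_C$. At least $(1-\beta)q$ coordinates of $a$ are unpopular. Over these coordinates, the average of $d_{u_i}+\beta$ is at most $(\theta+\beta)/(1-\beta)=1/e$. For independent uniform $h_{ij}$, the AM–GM inequality shows that the conjunction for $a$ is true with probability at most
$$e^{-(1-\beta)qt}\le\ell^{-(1-\beta)(1+5\beta)}\le\ell^{-1-3.5\beta}.$$
By (5) and a union bound, such constraints contribute $o(1)$ to sat. In total, $\mathrm{sat}\le\gamma-\delta/2+o(1)<\gamma$. ∎

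## 6 Approximation Algorithms and Consequences

Both algorithms accept exactly when they find a feasible point of a relaxation. Rounding is used only in the analysis, to show that such a point rules out the No case.

Given numbers $p_i\in[0,1]$, a *$p$-random set* contains each $i$ independently with probability $p_i$.

**Lemma 6.1.** *Consider a weighted family of sets with total weight at least $b>0$. Suppose that each set $S$ has $|S|\le k$ and $\prod_{i\in S}p_i\ge\pi$, and that the sets containing any given element have total weight at most κ. Then a $p$-random set contains no member of the family with probability at most $\exp(-\pi b/(k\kappa))$.*

*Proof.* We may assume that no member is empty. Take a maximal subfamily of pairwise disjoint sets, and let $N$ be its size. Every member meets its union, which has at most $Nk$ elements. So $b\le Nk\kappa$. The $N$ chosen sets are contained in the random set independently, each with probability at least π. ∎

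### 6.1 A Linear Program for Juntas

*Proof of Theorem 1.3.* The program has a variable $x_i\in[0,1]$ for each $i$. For each $\varphi\in\Phi$ it has a measure $\nu_\varphi$ on those subsets of φ's variables that satisfy φ, with total mass $|\nu_\varphi|\le1$. The constraints are
$$\sum_{S\ni i}\nu_\varphi(S)\le x_i,\qquad\sum_iw_ix_i\le s,\qquad\mathbb E_\varphi|\nu_\varphi|\ge1-\varepsilon.$$
The program has polynomial size and is feasible in the Yes case.

Suppose it is feasible. Put $\beta=\delta/3$, $\sigma_0=(1+\beta)\ell/(e\ln\ell)$, and $p_i=\min\{1,\sigma_0x_i\}$. Let $X$ be a $p$-random set. Its expected weight is at most $\sigma_0s$.

Fix φ with $|\nu_\varphi|\ge1-\beta/6$. From each set in the support of $\nu_\varphi$, delete the elements with $p_i=1$, since they always lie in $X$. Every remaining element has marginal at most $x_i=p_i/\sigma_0$. Using $p\ln(1/p)\le1/e$, we get
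$$\sum_S\nu_\varphi(S)\sum_{i\in S}\ln\frac1{p_i}\le\frac\ell{e\sigma_0}=\frac{\ln\ell}{1+\beta},\qquad\sum_S\nu_\varphi(S)|S|\le\frac\ell{\sigma_0}\le e\ln\ell.$$
By Markov's inequality, the sets with $\prod_{i\in S}p_i<\ell^{-(1-\beta/4)}$ have mass at most
$$\frac1{(1+\beta)(1-\beta/4)}\le1-\frac\beta3.$$
The sets with $|S|>(\ln\ell)^2$ have mass $o(1)$. The other sets therefore have mass at least $\beta/7$. By Lemma 6.1 with $\kappa=1/\sigma_0$,
$$\Pr[\varphi(X)=0]\le\exp\Big(-\frac{\beta\,\sigma_0\,\ell^{-(1-\beta/4)}}{7(\ln\ell)^2}\Big)=\exp\big(-\ell^{\beta/4-o(1)}\big).$$

At most a $6\varepsilon/\beta$ fraction of Φ has $|\nu_\varphi|<1-\beta/6$. So the expected violated fraction is at most $6\varepsilon/\beta+o(1)\le0.09\,\delta^2+o(1)$. Consequently, $X$ violates more than a δ fraction of Φ with probability at most $\delta/9=\beta/3$.

The weight of $X$ exceeds $(1+\beta)\sigma_0s$ with probability at most $1/(1+\beta)\le1-\beta/2$. Some outcome avoids both events. Since $(1+\beta)^2\le1+\delta$, the input is not a No instance. ∎

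*Proof of Corollary 1.7.* Let $\varphi\in\mathfrak C[q]$ depend on variable $i$. Then some unauthorized set $S$ becomes authorized when $i$ is added. Share a uniform bit. Given the shares of $S$, the bit is still uniform, and the share of $i$ determines it. So that share is nonempty with probability at least $1/2$.

The total length of the shares is at most $q$, so φ depends on at most $2q$ variables. Apply Theorem 1.3 with $\ell=2q$ and a small δ, using $2/e<1$. ∎

### 6.2 A Semidefinite Program for Depth Three

*Proof of Theorem 1.6, Item 2.* Put $\delta=1-\gamma$. The program has a vector $v_i$ for each variable, and we write $x_i=\|v_i\|^2$. For each φ it has a distribution $D_\varphi$ on assignments α to the variables of φ. The constraints are
$$\langle v_i,v_j\rangle=\Pr_{D_\varphi}[\alpha_i=\alpha_j=1]\quad\text{for all variables }i,j\text{ of }\varphi,$$
$$\sum_iw_ix_i\le2s,\qquad\mathbb E_\varphi\Pr_{D_\varphi}[\varphi=1]\ge1-\delta/10.$$
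In the Yes case, mix the witness with a uniform assignment, giving the latter probability $\min\{s,\delta/40\}$. This gives a strictly feasible point with inverse-polynomial margin. The feasible region is bounded, so the ellipsoid method finds a feasible point in polynomial time.

Now take any feasible point. Put
$$m=\frac{(\ln\ell)^2}{(\ln\ln\ell)^5},\qquad\sigma_0=\frac\ell m,\qquad p_i=\min\{1,\sigma_0x_i\}.$$
Let $X=X_1\cup X_2\cup X_3$ be the union of three independent sets. The sets $X_1$ and $X_3$ are $p$-random. For $X_2$, take a standard Gaussian vector $G$. For $x_i>0$, put $g_i=\langle G,v_i\rangle/\sqrt{x_i}$, and include $i$ when $g_i\ge\theta_i$. Here $\theta_i$ is chosen so that this event has probability $p_i$. The expected weight of $X$ is at most $6\sigma_0s$.

**Claim 6.2.** *If $\Pr_{D_\varphi}[\varphi=1]\ge1/2$, then $\Pr[\varphi(X)=1]=1-o(1)$, uniformly in φ.*

Assume the claim. It applies to all but a $\delta/5$ fraction of Φ. By Markov's inequality, some outcome has weight at most $18\sigma_0s\le\sigma s$ and violates at most a $3(\delta/5+o(1))\le\delta$ fraction. So the input is not a No instance.

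*Proof of Claim 6.2.* Write φ as an OR of *terms*, each an AND of *clauses*. Let $|t|$ be the number of leaves of term $t$. Under $D_\varphi$, let $E_t$ be the event that $t$ is the first true term. Put $\omega_t=\Pr[E_t]$ and $y_t=\sigma_0\omega_t$.

Discard the terms with $\omega_t\le|t|/(4\ell)$. The remaining terms have total probability at least $1/4$ and satisfy $|t|\le4my_t$. Ignore clauses that contain a variable with $p_i=1$.

Each remaining clause $C$ of $t$ is true on $E_t$. Hence
$$P_C:=\sum_{i\in C}p_i\ge y_t.$$
In particular $|C|\ge y_t$, so $t$ has at most $4m$ remaining clauses.

The set $X_1$ misses $C$ with probability at most $e^{-P_C}$. If some $y_t\ge2\ln m$, then $X_1$ satisfies $t$ with probability at least $1-4/m$, and we are done. So assume that $y_t<2\ln m$ for all $t$.

**Representatives.** For a clause $C$ of $t$ and $i\in C$, let $q_{it}=\Pr[\alpha_i=1,\,E_t]$. Call $i$ *eligible* if $q_{it}\ge\omega_t/(2|C|)$. The eligible variables have $\sum_iq_{it}\ge\omega_t/2$. Represent $C$ by the eligible variable that maximizes $r_{it}=q_{it}/\sqrt{\omega_tx_i}$. It satisfies
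$$p_i\ge\frac{y_t}{2|C|}\ge\frac1{8m},\qquad r_{it}^2\ge\frac{y_t}{4|C|P_C}.\tag{6}$$
The second bound follows from Cauchy–Schwarz:
$$\frac{\omega_t}2\le r_{it}\sqrt{\omega_t}\sum_{j\in C}\sqrt{x_j}\le r_{it}\sqrt{\frac{\omega_t|C|P_C}{\sigma_0}}.$$
If $i$ is a representative in $t$, then $\omega_t\le2|t|\,q_{it}\le16m\ln m\cdot q_{it}$. The events $E_t$ are disjoint, so for each $i$,
$$\sum_{t:\ i\text{ is a representative in }t}\omega_t\le\frac{16m\ln m}{\sigma_0}=\ell^{-1+o(1)}.\tag{7}$$

Call $C$ *long* if $|C|>y_t\sqrt m$, and *short* otherwise. Each term has at most $4\sqrt m$ long clauses. Call a term *ready* if $X_1\cup X_2$ satisfies all its short clauses.

**Many terms are ready.** The indicators of the events $\alpha_i=1$ in $L^2(D_\varphi)$ have the same Gram matrix as the vectors $v_i$. To analyze φ, we may therefore take $G$ in that space. The variables $G_t=\langle G,\mathbf 1_{E_t}\rangle/\sqrt{\omega_t}$ are independent standard Gaussians, and $\mathrm{Cov}(G_t,g_i)=r_{it}$. Put
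$$\lambda=0.1\sqrt{\ln\ell},\qquad\nu_t=\omega_t\exp(\lambda G_t-\lambda^2/2).$$
Under the measure with density $\nu_t/\omega_t$, the variable $g_i$ is Gaussian with mean $\lambda r_{it}$ and variance 1. The law of $X_1$ is unchanged. Under this measure, each short clause $C$ of $t$ is missed with probability at most $m^{-2}$:

- If $P_C\ge2\ln m$, this already holds for $X_1$.
- Otherwise, (6) gives $\theta_i\le\sqrt{2\ln(8m)}$ for the representative $i$, and
$$\lambda^2r_{it}^2\ge\frac{\ln\ell}{800\sqrt m\,\ln m}.$$
The right side divided by $\ln m$ tends to infinity. So $i\notin X_2$ with probability at most $m^{-2}$.

It follows that the terms that are not ready have expected total ν-weight at most $4/m$.

The sum $\sum_t\nu_t$ has mean at least $1/4$ and variance at most $e^{\lambda^2}\max_t\omega_t=o(1)$. Also, $\max_tG_t\le2\sqrt{\ln\ell}$ with probability at least $1-1/\ell$. So, with probability $1-o(1)$, the ready terms have ν-weight at least $1/8$, and $\nu_t\le\ell^{0.2}\omega_t$ for all $t$.

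**Finishing a ready term.** Condition on such an outcome. For each ready term $t$, let $S_t$ be the set of representatives of its long clauses, and give it weight $\nu_t$. By (6),
$$|S_t|\le4\sqrt m,\qquad\prod_{i\in S_t}p_i\ge(8m)^{-4\sqrt m}=\ell^{-o(1)}.$$
By (7), each element lies in sets of total weight at most $\ell^{-0.8+o(1)}$. Lemma 6.1 shows that $X_3$ contains some $S_t$ with probability $1-o(1)$. In that case $X$ satisfies $t$. This proves the claim and the theorem. ∎

## 7 Open Problems

- Is the factor $\log(1/\gamma)$ in Theorem 1.2 necessary? Likewise, does Theorem 1.5 hold with leading constant $1/e$ for every fixed γ?
- What is the leading constant for formulas? Theorem 1.5 concerns juntas only.
- The formulas in Theorem 1.2 have depth $O(\log\log\ell)$. What is the threshold for each fixed depth greater than three?
- Does Theorem 1.2 hold when ℓ grows with the input? The exponent of our reduction's running time depends on ℓ, so this question from [HN26] is not answered here.
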